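\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\I}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Sz}{\boldsymbol\Sigma_{z\mid y}}
\newcommand{\Rz}{\mathbf R_z}
\newcommand{\Del}{\boldsymbol\Delta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}

\title{\textbf{Sharp Limits on Hidden Uncertainty in Type-II Bayesian M/EEG Source Models}}
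\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior covariance of a linear-Gaussian M/EEG model splits into a likelihood-visible part, graded by spectral markers, and a likelihood-null part. In a recent simulation, sparse Type-II learning removed the null part, and the variances of individual sources revealed the one weakly informed direction that remained. We determine how far these two properties follow from maximizing the marginal likelihood.

With $T$ time samples and $r$ visible directions, a strict local optimum has at most $(t-1)(r-t/2)$ \emph{likelihood-null} directions, where $t=\min\{r,T\}$. This is the only restriction on the spectrum. Every null dimension up to the bound occurs, together with any prescribed markers, at the unique global optimum of some problem. In particular, $M\ge T$ sensors can retain $MT-T(T-1)/2$ sources and no more.

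For one time sample, optimality forces the retained sources to be jointly well constrained. If each loses a fraction $p>1/2$ of its prior variance, every spectral information value is at least $2p-1$. If every direction involving at most two sources loses a fraction $\delta$, every direction loses at least $\delta/(6\sqrt{\log(16/\delta)})$, for any lead field and any number of sources. The first bound is sharp for every $p$, and error-correcting codes show that the second has the optimal order. Both fail for two time samples.
\end{abstract}

\section{Introduction}

Magneto- and electroencephalographic (M/EEG) source imaging infers neural currents from signals recorded outside the head. After discretization, $N$ candidate sources, $M$ sensors and $T$ time samples are related by
\begin{equation}
\mb Y=\mb L\mb X+\mb E,\qquad \mb Y\in\R^{M\times T},\quad \mb L\in\R^{M\times N},
\label{eq:forward}
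\end{equation}
where $\mb L$ is the lead field, $\mb X$ holds the source amplitudes and $\mb E$ is noise. Sparse Bayesian learning, known in this setting as $\gamma$-MAP or Champagne, gives each source a Gaussian prior and fits the prior variances by Type-II maximum likelihood \citep{Tipping,WN}. Sources with fitted variance zero leave the model.

Huseynov and Haufe \citep{HH} decompose the uncertainty that remains on the $q$ retained sources. There are $r$ likelihood-visible directions, with information values $\kappa_i>0$, and $q-r$ likelihood-null directions, along which the prior is unchanged. Their identities hold for any prior variances. Their $\gamma$-MAP simulation shows two further features: the fitted model has no null direction, and the source-wise variance reductions single out the same weak component as the spectrum. For arbitrary variances neither feature is assured. A direction spread over many sources can be unobserved although each source appears well determined. We ask how much uncertainty can be hidden in this way when the variances are a Type-II optimum.

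The closest earlier results count the retained sources. For $T=1$, every local optimum is achieved with at most $M$ of them \citep{WR}. For general $T$ the corresponding bound is $MT$ \citep{WRPMR,WN,ZR}, which Zhang and Rao \citep{ZR} describe as loose. With enough samples, more than $M$ sources can be retained, up to the dimension $M(M+1)/2$ of the space of sensor covariances \citep{BKM}. We are not aware of a determination of the maximum for $1<T<M$, or of the spectra that can accompany it.

A count also leaves open how close the retained columns can come to being dependent. Analyses that need such information assume it, as a condition on the retained columns \citep{Lin} or as a spectral gap of the marginal-likelihood Hessian \citep{XS}. The formula for this Hessian is standard \citep{FT,XS}. We use only that it is positive semidefinite at an optimum. For $T=1$, this turns the normalized covariance reduction into a constant minus a Euclidean distance matrix. The invertibility of distance matrices is due to Schoenberg \citep{Sch}, and bounds on their inverses in terms of separation and ambient dimension are due to Ball \citep{Ball} and to Narcowich and Ward \citep{NW}. We borrow the Gaussian-mixture representation from that literature, but need an estimate that allows unequal separations and involves no dimension.

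The paper makes three contributions. First, we classify the spectra of Type-II fits for every $T$ (Theorems~\ref{thm:upper} and~\ref{thm:attain}). The upper bound on the null dimension is a short refinement of the earlier counts; the main work is to attain it at a global optimum with prescribed markers. Second, for $T=1$ we prove dimension-free lower bounds on the markers in terms of single sources and pairs of sources (Theorems~\ref{thm:single} and~\ref{thm:pair}). Third, we construct examples showing that these bounds are sharp and that they fail at $T=2$ (Theorems~\ref{thm:single}, \ref{thm:code} and~\ref{thm:two}).

\section{Bayesian source model and Type-II fits}

\subsection{Marginal likelihood and spectral markers}

All quantities are real, and no column of $\mb L$ is zero. In the working model, the columns of $\mb X$ and $\mb E$ in \eqref{eq:forward} are independent centered Gaussian vectors with covariances $\diag(\bs\gamma)$ and $\Sig_\lambda\succ0$. Type-II learning minimizes
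\begin{equation}
F(\bs\gamma)=\log\det\Sig_y+\frac1T\tr(\Sig_y^{-1}\mb Y\mb Y\T),\qquad
\Sig_y=\Sig_\lambda+\mb L\diag(\bs\gamma)\mb L\T,
\label{eq:F}
\end{equation}
over $\bs\gamma\in[0,\infty)^N$. We assume nothing about how $\mb Y$ was generated.

A \emph{fit} is a local minimizer $\widehat{\bs\gamma}$ of $F$. It is \emph{strict} if it is a strict local minimizer, and \emph{nondegenerate} if in addition the Hessian in its positive coordinates is positive definite. The noise covariance is fixed unless stated otherwise. Our bounds use only optimality in the positive coordinates of $\bs\gamma$. They therefore also hold when the noise has been learned, and after pruning and refitting.

Label the retained sources $1,\dots,q$, and let $\mb B\in\R^{N\times q}$ have columns $\sqrt{\widehat\gamma_j}\,\mb e_j$. Following \citep{HH}, let $r$ be the rank of $\mb A=\Sig_\lambda^{-1/2}\mb L\mb B$, and let the \emph{information values} $\kappa_1,\dots,\kappa_r$ be its squared positive singular values. The $q-r$ directions in $\Null(\mb A)$ are \emph{likelihood-null} and have $\kappa=0$. The standardized posterior covariance and covariance reduction are
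\[
\Sz=(\I+\mb A\T\mb A)^{-1},\qquad \Rz=\I-\Sz .
\]
The eigenvalues of $\Rz$ are the \emph{reduction fractions} $\rho_i=\kappa_i/(1+\kappa_i)$ and $q-r$ zeros. The minima $\kappa_{\min}$ and $\rho_{\min}$ are taken over all $q$ directions. The diagonal entry $p_j=(\Rz)_{jj}$ is the fraction of the prior variance of source $j$ that the data remove.

\subsection{Whitening by the fitted sensor covariance}

With $\Sig_y$ evaluated at $\widehat{\bs\gamma}$, put
\[
\mb G=[\mb g_1\cdots\mb g_q]=\Sig_y^{-1/2}\mb L\mb B,\qquad
\mb Z=T^{-1/2}\Sig_y^{-1/2}\mb Y,\qquad \mb S=\mb Z\mb Z\T,\qquad \mb U=\mb G\T\mb Z .
\]
Then $\mb G\T\mb G=\mb A\T(\I+\mb A\mb A\T)^{-1}\mb A=\Rz$. The columns of $\sqrt T\,\mb U$ are the standardized posterior means. Replacing each $\widehat\gamma_j$ by $(1+w_j)\widehat\gamma_j$ changes $F$ by $f_{\mb S}(\Del(\mb w))$, where
\[
\Del(\mb w)=\sum_jw_j\mb g_j\mb g_j\T,\qquad
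f_{\mb S}(\Del)=\log\det(\I+\Del)+\tr\big(\mb S[(\I+\Del)^{-1}-\I]\big).
\]
Since $\log(1+x)>x/(1+x)$ for $x>-1$, $x\ne0$, we have $f_{\I}(\Del)>0$ whenever $\Del\neq\mb0$. We write $\circ$ for the entrywise product, which preserves positive semidefiniteness by Schur's theorem.

\begin{lemma}[Optimality conditions and realization]\label{lem:opt}
At every fit,
\begin{equation}
\mb g_j\T(\mb S-\I)\mb g_j=0,\quad\text{that is,}\quad(\mb U\mb U\T)_{jj}=p_j\qquad(j=1,\dots,q),
\label{eq:first}
\end{equation}
and the matrix $\mb K=2\Rz\circ(\mb U\mb U\T)-\Rz\circ\Rz$ satisfies
\begin{equation}
\mb w\T\mb K\mb w=\tr\big(\Del(\mb w)(2\mb S-\I)\Del(\mb w)\big)\ge0\qquad(\mb w\in\R^q).
\label{eq:second}
\end{equation}
Conversely, every pair $(\mb G,\mb Z)$ with nonzero $\mb g_j$ and $\mb G\mb G\T\prec\I$ arises at $\bs\gamma=\one$ in a problem with $N=q$ and $\Sig_\lambda=\I$. If \eqref{eq:first} holds and $\mb K\succ0$, this point is a nondegenerate fit.
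\end{lemma}

\begin{proof}
The necessary and the sufficient conditions both follow from the expansion
\[
f_{\mb S}(\Del)=\tr((\I-\mb S)\Del)+\tfrac12\tr(\Del(2\mb S-\I)\Del)+O(\|\Del\|^3).
\]
For the realization, set $\bs\Lambda=\I-\mb G\mb G\T$, $\mb L=\bs\Lambda^{-1/2}\mb G$ and $\mb Y=\sqrt T\bs\Lambda^{-1/2}\mb Z$. At $\bs\gamma=\one$ we get $\Sig_y=\bs\Lambda^{-1}$, so whitening returns $(\mb G,\mb Z)$.
\end{proof}

\section{Exact likelihood-null dimension}

\subsection{Upper bound}

Define
\[
d_{\max}(r,T)=(t-1)\Big(r-\frac t2\Big),\qquad t=\min\{r,T\}.
\]

\begin{theorem}[Null dimension of a Type-II fit]\label{thm:upper}
At every fit, the matrices $\mb g_j\mb g_j\T$ span a space of dimension at most $r+d_{\max}(r,T)$. At a strict fit, $q-r\le d_{\max}(r,T)$.
\end{theorem}

\begin{proof}
The space $\Range(\mb G)\cap\Null(\mb S)$ has dimension at least $r-t$. Every nonzero symmetric $\Del$ with range in this space has $\tr(\Del(2\mb S-\I)\Del)=-\|\Del\|_{\rm F}^2<0$. By \eqref{eq:second}, no such $\Del$ lies in the span of the $\mb g_j\mb g_j\T$. Inside the symmetric matrices with range in $\Range(\mb G)$, the span therefore has dimension at most
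\[
\binom{r+1}2-\binom{r-t+1}2=rt-\binom t2=r+d_{\max}(r,T).
\]
If $\Del(\mb w)=\mb0$, then $F$ is constant in the direction $\mb w$. At a strict fit the $q$ matrices are thus linearly independent.
\end{proof}

\begin{remark}
Strictness is needed, because duplicating a retained column and splitting its variance increases $q$ without changing $\Sig_y$. At any fit, Carath\'eodory's theorem for cones gives the same $\Sig_y$ with at most $r+d_{\max}(r,T)$ sources.
\end{remark}

\subsection{Attainment with prescribed spectral markers}

One might expect global optimality, or a high signal-to-noise ratio, to reduce the null dimension further. Neither does.

\begin{theorem}[Every admissible spectrum occurs]\label{thm:attain}
Let $r,T\ge1$, let $\kappa_1,\dots,\kappa_r>0$, and let $d$ be an integer with $0\le d\le d_{\max}(r,T)$. There are $\mb L\in\R^{r\times(r+d)}$ and $\mb Y\in\R^{r\times T}$ such that, for $\Sig_\lambda=\I$, the unique global minimizer of $F$ is $\widehat{\bs\gamma}=\one$. This fit is nondegenerate, has information values $\kappa_1,\dots,\kappa_r$, and has exactly $d$ likelihood-null directions.
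\end{theorem}

We first build a model whose likelihood factorizes, so that its global minimizers are explicit but need not be unique. A small perturbation then selects one of them without changing its spectrum.

\begin{proof}
Put $q=r+d$ and $\mb P=\diag(\rho_1,\dots,\rho_r)\prec\I$. By Lemma~\ref{lem:opt}, it suffices to find $\mb G\in\R^{r\times q}$ with $\mb G\mb G\T=\mb P$, and $\mb S\succeq0$ of rank at most $T$, such that $f_{\mb S}(\Del(\mb w))$ has a unique and nondegenerate global minimum over $[-1,\infty)^q$ at $\mb w=\mb0$.

We use an elementary fact. For $m\le k\le m(m+1)/2$, every positive definite $m\times m$ matrix is a sum of $k$ linearly independent matrices $\mb g\mb g\T$. To see this, take $\mb e_1,\dots,\mb e_m$ and $k-m$ of the vectors $\mb e_i+\mb e_j$ with $i<j$, and apply a suitable invertible linear map.

If $T\ge r$, decompose $\mb P$ in this way into $q$ terms and take $\mb S=\I$. The objective is $f_{\I}(\Del(\mb w))$, with Hessian form $\|\Del(\mb w)\|_{\rm F}^2$, and we are done. If $T=1$, then $d=0$. Take $\mb G=\mb P^{1/2}$ and $\mb S=\one\one\T$; since $\Del(\mb w)$ is diagonal, the objective is again $f_{\I}(\Del(\mb w))$. From now on let $2\le T<r$.

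\medskip\noindent\emph{Step 1: the unperturbed model.}
Write $\R^r=\R^{T-1}\oplus\R^n$ with $n=r-T+1\ge2$, and $\mb P=\mb P_1\oplus\diag(\pi_1,\dots,\pi_n)$. Choose integers
\[
T\le m_1\le T(T+1)/2,\qquad 1\le m_k\le T\quad(2\le k\le n),\qquad \sum_km_k=q .
\]
This is possible because the sum ranges from $r$ to $rT-T(T-1)/2$. We choose $m_k$ columns of \emph{type} $k$, meaning columns of the form $(\mb v,a\mb e_k)$ with $a\ne0$.

For $k\ge2$, take $a=\sqrt{\pi_k/m_k}$ and let $\mb v$ run through $m_k$ affinely independent vectors of $\R^{T-1}$ with sum zero. Make them so small that $\mb P_1'=\mb P_1-\sum\mb v\mb v\T\succ0$, where the sum covers all types $k\ge2$. For type $1$, decompose the identity on $\R^{T-1}\oplus\R\mb e_1$ into $m_1$ independent outer products. Rotate the vectors so that none has last coordinate zero, and multiply them by $(\mb P_1'\oplus\pi_1)^{1/2}$.

The resulting matrix $\mb G_0$ satisfies $\mb G_0\mb G_0\T=\mb P$. The associated map $\mb w\mapsto\Del_0(\mb w)$ is injective. Indeed, if $\Del_0(\mb w)=\mb0$, applying it to $(\mb0,\mb e_k)$ and using affine independence shows that the weights of each type $k\ge2$ vanish. Those of type $1$ then vanish as well. Note also that the lower right $n\times n$ block of $\Del_0(\mb w)$ is always diagonal.

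Define
\[
\mb S_0=\I_{T-1}\oplus\one\one\T,\qquad
\dot{\mb S}=\I_{T-1}\oplus(-c\one\one\T),\qquad
\mb S_\eps=\mb S_0+\eps\dot{\mb S},\qquad \mb J=\mb S_0-\I,
\]
with $c=\tr\mb P_1/\sum_k\pi_k$. For small $\eps$, the matrix $\mb S_\eps$ is positive semidefinite of rank $T$, and $\tr((\mb S_\eps-\I)\mb P)=0$. Every column of $\mb G_0$ satisfies $\mb g_j\T\mb J\mb g_j=0$.

\medskip\noindent\emph{Step 2: a perturbation with fixed spectrum.}
We claim that $\mb G_0$ extends to a smooth family $\mb G_\eps$ whose columns satisfy
\begin{equation}
\mb G_\eps\mb G_\eps\T=\mb P,\qquad \mb g_j(\eps)\T(\mb S_\eps-\I)\mb g_j(\eps)=0\quad(j=1,\dots,q).
\label{eq:family}
\end{equation}
The equation for $j=q$ follows from the others, because $\tr((\mb S_\eps-\I)\mb P)=0$. By the implicit function theorem, it is enough that the derivative of the remaining equations with respect to $\mb G$ is onto at $\eps=0$, $\mb G=\mb G_0$.

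A linear functional that annihilates its range is given by a symmetric matrix $\bs\Xi$ and numbers $\xi_j$, with $\xi_q=0$, such that $\bs\Xi\mb g_j=-\xi_j\mb J\mb g_j$ for all $j$. The $\mb g_j$ span $\R^r$, so $\Range(\bs\Xi)\subseteq\{\mb0\}\oplus\R^n$. By symmetry, $\bs\Xi=\mb0\oplus\bs\Xi'$. For $j$ of type $k$, dividing by $a$ gives
\[
\bs\Xi'\mb e_k=-\xi_j(\one-\mb e_k).
\]
Symmetry of $\bs\Xi'$ now gives $\xi_j=\xi_{j'}$ whenever $j$ and $j'$ have different types. As $n\ge2$, all $\xi_j$ equal $\xi_q=0$, and so $\bs\Xi=\mb0$. This proves the claim.

Let $\Del_\eps$ be the map associated with $\mb G_\eps$, and put
\[
\Phi_\eps(\mb w)=f_{\mb S_\eps}(\Del_\eps(\mb w)),\qquad
\Psi=\partial_\eps\Phi_\eps|_{\eps=0},\qquad
\dot\Del=\partial_\eps\Del_\eps(\mb w)|_{\eps=0}.
\]
By \eqref{eq:family}, $\Phi_\eps$ and its gradient vanish at $\mb w=\mb0$ for every small $\eps$.

\medskip\noindent\emph{Step 3: the Hessian.}
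Write $\Del=\Del_0(\mb w)$ in blocks. Since $\Del_{22}$ is diagonal, the Hessian form of $\Phi_0$ at $\mb0$ is
\[
\tr(\Del(2\mb S_0-\I)\Del)=\|\Del_{11}\|_{\rm F}^2+\|\Del_{22}\|_{\rm F}^2+2\|\Del_{12}\one\|^2\ge0 .
\]
Suppose that it vanishes at some $\mb w\ne\mb0$. Then $\Del_{12}\neq\mb0$ by injectivity, and block multiplication gives $\mb S_0\Del+\Del\mb S_0=\Del$. In this direction the Hessian form of $\Psi$ is
\[
2\tr(\Del\dot{\mb S}\Del)+2\tr\big(\dot\Del(\mb S_0\Del+\Del\mb S_0-\Del)\big)=2\|\Del_{12}\|_{\rm F}^2>0 .
\]
Hence $\beta\Phi_0+\Psi$ has a positive definite Hessian at $\mb0$ for large $\beta$, and so does $\Phi_\eps$ for small $\eps>0$.

\medskip\noindent\emph{Step 4: global optimality.}
For $\mb w\in[-1,\infty)^q$, factor
\[
\Sig:=\I+\Del_0(\mb w)=\mb V(\bs\Omega\oplus\mb D)\mb V\T,\qquad
\mb V=\begin{bmatrix}\I&\bs\Theta\\ \mb0&\I\end{bmatrix},
\]
where $\mb D$ is the diagonal lower right block and $\bs\Omega$ is its Schur complement. Then
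\[
\Phi_0(\mb w)=f_{\I}\big((\bs\Omega\oplus\mb D)-\I\big)+(\bs\Theta\one)\T\bs\Omega^{-1}(\bs\Theta\one)\ge0 ,
\]
with equality exactly when $\bs\Omega=\I$, $\mb D=\I$ and $\bs\Theta\one=\mb0$. At such a point $\mb V^{-1}\mb S_0\mb V^{-\mathsf T}=\mb S_0$, and
\[
\Sig=\begin{bmatrix}\I+\bs\Theta\bs\Theta\T&\bs\Theta\\ \bs\Theta\T&\I\end{bmatrix},\qquad
\Sig^{-1}=\begin{bmatrix}\I&-\bs\Theta\\-\bs\Theta\T&\I+\bs\Theta\T\bs\Theta\end{bmatrix},\qquad
\Sig^{-1}-\Sig^{-1}\mb S_0\Sig^{-1}=-\mb J .
\]
By \eqref{eq:family}, $\tr((\mb S_\eps-\I)\Del_\eps(\mb w))=0$ for all small $\eps$. Differentiating gives $-\tr(\mb J\dot\Del)=\tr(\dot{\mb S}(\Sig-\I))$. Therefore, at every zero of $\Phi_0$,
\[
\Psi(\mb w)=\tr\big(\dot{\mb S}(\Sig^{-1}-\I)\big)-\tr(\mb J\dot\Del)=0+\|\bs\Theta\|_{\rm F}^2 ,
\]
which is positive unless $\mb w=\mb0$.

We have $\I+\Del_\eps(\mb w)=\I-\mb P+\sum_j(1+w_j)\mb g_j(\eps)\mb g_j(\eps)\T$ with $\I-\mb P\succ0$. Its log-determinant tends to infinity with $\|\mb w\|$, uniformly for small $\eps$. So $\Phi_\eps>0$ outside a fixed box $\mathcal K=[-1,b]^q$.

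For large $\beta$ there is $c_1>0$ with $\beta\Phi_0+\Psi\ge c_1\|\mb w\|^2$ on $\mathcal K$. In a neighborhood of $\mb0$ this follows from Step 3, and it stays true there when $\beta$ increases. On the compact remainder of $\mathcal K$ it holds for large $\beta$ because $\Psi>0$ wherever $\Phi_0=0$. Finally, $\partial_\eps^2\Phi_\eps$ vanishes with its gradient at $\mb0$, so Taylor's theorem gives $|\Phi_\eps-\Phi_0-\eps\Psi|\le c_2\eps^2\|\mb w\|^2$ on $\mathcal K$. For small $\eps\in(0,1/\beta)$ we conclude that
\[
\Phi_\eps(\mb w)\ge\eps(c_1-c_2\eps)\|\mb w\|^2>0\qquad(\mb w\in\mathcal K\setminus\{\mb0\}).\qedhere
\]
\end{proof}

\begin{remark}
A unique nondegenerate global minimizer persists under small changes of $(\mb L,\mb Y)$. Each admissible null dimension thus occurs on an open set of problems, and with positive probability under Gaussian noise. In the example all fitted variances are equal, so a relative variance threshold prunes nothing. The null share of the posterior trace is $d/(d+\sum_i(1+\kappa_i)^{-1})$, which for $d\ge1$ can be arbitrarily close to one.
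\end{remark}

\begin{remark}
The count $rT-\binom T2$ also appears in the rigidity approach to Gaussian maximum-likelihood thresholds \citep{GS}. The covariance pattern in Step 1 was suggested by the generalized star graphs of rigidity theory; see \citep{LNPR}.
\end{remark}

\subsection{Sensor-wise noise learning}

The $\gamma$-MAP solver in \citep{HH} also learns $\Sig_\lambda=\diag(\bs\lambda)$. Each noise variance then counts as one more source.

\begin{corollary}[Support size with learned noise]\label{cor:noise}
A strict joint local minimizer $(\widehat{\bs\gamma},\widehat{\bs\lambda})$ of \eqref{eq:F} with all $\widehat\lambda_m>0$ retains at most $d_{\max}(M,T)$ sources. For all $M,T\ge2$, equality holds at a nondegenerate joint local minimizer of some problem.
\end{corollary}

\begin{proof}
Regard $[\mb L\ \ \I_M]$ as the lead field of a noiseless model with $q+M$ retained columns of rank $M$. Conditions \eqref{eq:first} and \eqref{eq:second} need only $\Sig_y\succ0$, so the proof of Theorem~\ref{thm:upper} gives the bound. For equality, run the preceding construction through Step 3 with $\mb P=\I_M$ and $d=d_{\max}(M,T)$. These steps do not use $\mb P\prec\I$. Change sensor coordinates so that $M$ independent columns of $\mb G$ become $\mb e_1,\dots,\mb e_M$, and call their variances $\bs\lambda$. This changes the objective only by a constant.
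\end{proof}

\section{Source-wise and pairwise bounds on the spectral markers}

For $T=1$, a strict fit has no null direction. We now show that it has no nearly null direction either, unless one or two sources already display the weakness. By Corollary~\ref{cor:noise}, the single-sample results are of interest for fixed noise or a learned common noise level. They apply equally to any data matrix of rank one.

\subsection{Single sources}

\begin{theorem}[Source-wise bound]\label{thm:single}
Let $T=1$ and $1/2<p<1$. At every fit, the number of spectral directions with $\kappa<2p-1$ is at most the number of retained sources with $p_j<p$. In particular,
\[
\min_jp_j\ge p\quad\Longrightarrow\quad\kappa_{\min}\ge2p-1 .
\]
The infimum of $\kappa_{\min}$ over all nondegenerate fits with $p_1=\dots=p_q=p$ equals $2p-1$.
\end{theorem}

\begin{proof}
Substituting $\Rz=\I-\Sz$ into $\mb K$ and using \eqref{eq:first} gives
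\begin{equation}
\mb K=\I-2\Sz\circ(\mb U\mb U\T)-\Sz\circ\Sz .
\label{eq:K}
\end{equation}
For $T=1$, $\mb U$ is a vector $\mb u$ with $u_j^2=p_j$. Since $\mb K$ and $\Sz\circ\Sz$ are positive semidefinite, $2\diag(\mb u)\Sz\diag(\mb u)\preceq\I$. Equivalently,
\[
\Sz\preceq\diag\big(1/(2p_j)\big).
\]
The block of $\Sz$ indexed by $\{j:p_j\ge p\}$ thus has no eigenvalue above $1/(2p)$. The eigenvalues of $\Sz$ are $1/(1+\kappa)$, so interlacing proves the bound.

For sharpness, fix $0<b<1/(2p)-2(1-p)=(2p-1)^2/(2p)$ and let $q$ be even. Let $\bs\Pi$ be the orthogonal projection onto $\{\mb x:x_{2i}=-x_{2i-1}\text{ for all }i\}$, and let $\mb v=(1,-1,\dots,1,-1)\T/\sqrt q$. Define
\[
\Sig=\frac1q\I+\Big(2(1-p)-\frac{2(1+b)}q\Big)\bs\Pi+b\,\mb v\mb v\T .
\]
Its diagonal entries equal $1-p$, and $\mb0\prec\Sig\prec\I$ for large $q$. Take $\mb G=(\I-\Sig)^{1/2}$ and $\mb Z=\sqrt p\,\mb G^{-1}\one$, so that $\Sz=\Sig$ and \eqref{eq:first} holds. The entries of $\Sig$ differ from those of $2(1-p)\bs\Pi$ by $O(1/q)$, and $\bs\Pi\circ\bs\Pi=(\I-\bs\Pi)/2$. Hence, in operator norm,
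\[
\mb K=\I-2p\big(2(1-p)\bs\Pi+b\,\mb v\mb v\T\big)-2(1-p)^2(\I-\bs\Pi)+O(1/q).
\]
By the choice of $b$, this is positive definite for large $q$, and Lemma~\ref{lem:opt} gives a nondegenerate fit. The largest eigenvalue of $\Sig$ tends to $2(1-p)+b$, which can be taken arbitrarily close to $1/(2p)$.
\end{proof}

\begin{remark}
As $p\to1$, the guaranteed level tends to $\kappa=1$, the balanced-information level of \citep{HH}. Almost perfectly determined sources can therefore conceal a direction that keeps half of its prior variance, but not appreciably more. For general $T$ and a unit vector $\mb e\in\R^T$, we have $\mb U\mb e\mb e\T\mb U\T\preceq\mb U\mb U\T$. The bound then holds, by the same proof, with $p_j$ replaced by $(\mb U\mb e)_j^2$. This covers reconstructions dominated by one time course.
\end{remark}

\subsection{Euclidean geometry of a single-sample fit}

For smaller reduction fractions, single sources are not enough, because two retained columns can be nearly parallel. To treat pairs, we first describe the possible matrices $\Rz$. Let $\nu$ be the measure $s^{-3/2}\,ds/(2\sqrt\pi)$ on $(0,\infty)$. Then $\sqrt x=\int(1-e^{-sx})\,d\nu(s)$ for $x\ge0$, and $\nu([a,\infty))=1/\sqrt{\pi a}$. For $|h|\le1$ it follows that
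\begin{equation}
1-\sqrt{1-h}=\frac h2+\int k_s(h)\,d\nu(s),\qquad k_s(h)=e^{-s}(e^{sh}-1-sh)\ge0 .
\label{eq:mixture}
\end{equation}
The power series of $k_s$ has nonnegative coefficients. Applied entrywise, $k_s$ therefore preserves positive semidefiniteness.

\begin{theorem}[Distance representation]\label{thm:geometry}
At a fit with $T=1$, put $C_{jk}=(\Rz)_{jk}/(u_ju_k)$. There are unit vectors $\mb b_1,\dots,\mb b_q$ with Gram matrix $\mb H=2\mb C-\mb C\circ\mb C$, and
\begin{equation}
C_{jk}=1-\sqrt{1-H_{jk}}=1-\frac{\|\mb b_j-\mb b_k\|}{\sqrt2}.
\label{eq:distance}
\end{equation}
Conversely, define $\mb C$ by \eqref{eq:distance} from linearly independent unit vectors. Then $\mb C\succ0$, and every matrix $\diag(\mb u)\mb C\diag(\mb u)\prec\I$ with all $u_j\ne0$ is the matrix $\Rz$ of a nondegenerate fit with $T=1$.
\end{theorem}

\begin{proof}
Since $u_j^2=p_j>0$, we have $K_{jk}=p_jp_kH_{jk}$. Thus $\mb H$ is positive semidefinite with unit diagonal. Moreover $(1-C_{jk})^2=1-H_{jk}$, and $C_{jk}\le1$ by the Cauchy--Schwarz inequality. This gives \eqref{eq:distance}.

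In the converse, \eqref{eq:mixture} gives $\mb C\succeq\mb H/2\succ0$. Take $\mb G=(\diag(\mb u)\mb C\diag(\mb u))^{1/2}$ and $\mb Z=\mb G^{-1}\mb u$. Then \eqref{eq:first} holds and $\mb K\succ0$, so Lemma~\ref{lem:opt} applies.
\end{proof}

\subsection{Pairs of sources}

For $0<\delta<1$, call a set of one or two retained sources \emph{$\delta$-weak} if the corresponding principal block of $\Rz$ has an eigenvalue below $\delta$. Put
\[
\varphi(\delta)=\frac{\delta}{6\sqrt{\log(16/\delta)}} .
\]

\begin{theorem}[Pairwise bound]\label{thm:pair}
At a fit with $T=1$, let $\mathcal J$ be a set of retained sources with no $\delta$-weak subset. Then the principal block of $\Rz$ indexed by $\mathcal J$ is at least $\varphi(\delta)\I$. In particular, if there is no $\delta$-weak set, then $\rho_{\min}\ge\varphi(\delta)$.
\end{theorem}

\begin{proof}
Restrict $\mb C$, $\mb H$ and all indices to $\mathcal J$. Put
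\[
a_j=\delta/p_j\in[\delta,1],\qquad a_{jk}=\max\{a_j,a_k\},\qquad \ell=8\log(16/\delta)>22 .
\]
For $j\ne k$, testing the $2\times2$ block of $\Rz$ on $(1/u_j,-1/u_k)$ gives $2(1-C_{jk})\ge a_j+a_k$. Hence
\begin{equation}
1-H_{jk}\ge a_{jk}^2/4\qquad(j\ne k).
\label{eq:sep}
\end{equation}
The diagonal of the inequality $\Rz^2\preceq\Rz$ gives $\sum_kp_kC_{jk}^2\le1$. Also $|H_{jk}|=|C_{jk}|(2-C_{jk})\le(1+\sqrt2)|C_{jk}|$ by \eqref{eq:distance}. Since $p_k\ge\delta$,
\begin{equation}
\sum_kH_{jk}^2\le6/\delta .
\label{eq:row}
\end{equation}
This estimate replaces any dependence on the number of sources.

For each $s$, subtract from the matrix $[k_s(H_{jk})]$ its principal block indexed by $\{j:s<\ell/a_j^2\}$, padded with zeros. The subtracted matrix is positive semidefinite. Integrating and using \eqref{eq:mixture}, we obtain
\[
\mb C\succeq\mb W,\qquad W_{jk}=\int_{\ell/a_{jk}^2}^\infty k_s(H_{jk})\,d\nu(s).
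\]
We show that $\mb W$ is diagonally dominant. For $s\ge\ell$ we have $k_s(1)=1-(1+s)e^{-s}\ge0.999$, so $W_{jj}\ge0.999\,a_j/\sqrt{\pi\ell}$.

Now let $j\ne k$, $h=H_{jk}$ and $s\ge\ell/a_{jk}^2\ge\ell$. If $h>1/2$, then \eqref{eq:sep} gives $k_s(h)\le e^{-s(1-h)}\le e^{-\ell/4}$. If $h\le1/2$, then $k_s(h)\le4h^2k_s(1/2)\le4h^2e^{-\ell/2}$, because $(e^x-1-x)/x^2$ increases on $\R$. In both cases
\[
0\le k_s(h)\le4h^2e^{-\ell/4}=h^2\delta^2/64 .
\]
Together with \eqref{eq:row} and $a_{jk}\le1$, this yields
\[
\sum_{k\ne j}|W_{jk}|\le\frac{3\delta}{32\sqrt{\pi\ell}}\le\frac{0.094\,a_j}{\sqrt{\pi\ell}} .
\]
Thus $\mb C\succeq0.9\diag(a_j)/\sqrt{\pi\ell}$. Multiply on both sides by $\diag(u_j)$, and use $p_ja_j=\delta$ and $0.9/\sqrt{8\pi}>1/6$.
\end{proof}

The $2\times2$ blocks also control the number of weak directions at every scale.

\begin{corollary}[Counting weak directions]
At a fit with $T=1$, let $n(x)$ be the number of eigenvalues of $\Rz$ below $x$, and let $\omega(\delta)$ be the largest number of disjoint $\delta$-weak sets. Then
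\[
\tfrac12\,n(\varphi(\delta))\le\omega(\delta)\le2\,n(2\delta).
\]
\end{corollary}

\begin{proof}
Deleting a largest disjoint family removes at most $2\omega(\delta)$ sources and leaves no $\delta$-weak set. Theorem~\ref{thm:pair} and interlacing give the first inequality. The same family supplies $\omega(\delta)$ unit vectors $\mb v$ with disjoint supports and $\mb v\T\Rz\mb v<\delta$. The compression of $\Rz$ to their span has trace at most $\delta\,\omega(\delta)$, so at least half of its eigenvalues are below $2\delta$. Interlacing gives the second inequality.
\end{proof}

\subsection{Necessity of the logarithmic factor}

\begin{theorem}[Sharpness of the pairwise bound]\label{thm:code}
There are problems with $T=1$ and arbitrarily small $\delta$ in which the unique global minimizer of $F$ is nondegenerate, has no $\delta$-weak set, and satisfies
\[
\rho_{\min}\le\frac{320\,\delta}{\sqrt{\log(1/\delta)}} .
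\]
\end{theorem}

\begin{proof}
Let $n$ be a large multiple of $10$, and write $|x|$ for Hamming weight. A Hamming ball of radius $n/10$ in $\mathbb F_2^n$ has at most $2^{0.47n}$ points. The Gilbert--Varshamov argument \citep{MS} therefore gives a linear code $\mathcal C$ with $q=2^{n/2}$ words and minimum distance greater than $n/10$. Index the sources by $x\in\mathcal C$ and set
\[
\mb b_x=\big((-1)^{x_1},\dots,(-1)^{x_n},\mb e_x\big)/\sqrt{n+1}\in\R^{n+q}.
\]
Let $\mb H'\succeq\I/(n+1)$ be their Gram matrix, and let $\mb C'\succ0$ be given by \eqref{eq:distance}. Put $\mb C=\frac23\one\one\T+\frac13\mb C'$. Then
\[
C_{xy}=1-\frac13\sqrt{\frac{2|x-y|+1}{n+1}}\quad(x\ne y),\qquad
\mb H:=2\mb C-\mb C\circ\mb C=\frac89\one\one\T+\frac19\mb H'\succeq\frac{\I}{9(n+1)} .
\]
Take $p=q^{-6}$, $\mb G=(p\mb C)^{1/2}$ and $\mb Z=\mb C^{-1/2}\one$. By Lemma~\ref{lem:opt}, this is a nondegenerate fit with $\Rz=p\mb C$ and $\mb K=p^2\mb H$. The off-diagonal entries of $\mb C$ lie in $[0,6/7]$, so there is no $\delta$-weak set for $\delta=p/7$.

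\medskip\noindent\emph{A small eigenvalue.}
The entry $C_{xy}$ depends only on $x-y$, so the characters $x\mapsto(-1)^{v\cdot x}$ are eigenvectors of $\mb C$. For $v\notin\mathcal C^\perp$ the character sums to zero over $\mathcal C$. The integral formula for the square root then gives the eigenvalue
\[
\frac1{3\sqrt{n+1}}\Big(1+\int e^{-s}\theta_v(s)\,d\nu(s)\Big),\qquad
\theta_v(s)=\sum_{x\in\mathcal C}(-1)^{v\cdot x}e^{-2s|x|}.
\]
Poisson summation on $\mathbb F_2^n$ gives, for every $v$,
\[
\theta_v(s)=\frac1{|\mathcal C^\perp|}\sum_{y\in v+\mathcal C^\perp}(1+e^{-2s})^{n-|y|}(1-e^{-2s})^{|y|}\ge0 .
\]
Call $v$ \emph{far} if its distance from $\mathcal C^\perp$ exceeds $n/10$. At most $2^{0.97n}$ vectors are not far, so at least half of all vectors are far. The mean of $\theta_v(s)$ over all $v$ is $1$. Its mean over far $v$ is therefore at most $2$. For far $v$ and $s\le2^{-11}$, we also have
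\[
\theta_v(s)\le2^n(2s)^{n/10}=(2^{11}s)^{n/10}\le2^{11}s .
\]
Splitting the integral at $2^{-11}$, the mean of $\int\theta_v\,d\nu$ over far $v$ is at most $3\sqrt{2^{11}/\pi}<77$. So $\mb C$ has an eigenvalue at most $26/\sqrt{n+1}$. Since $p=7\delta$ and $\log(1/\delta)\le3(n+1)$, the stated bound follows.

\medskip\noindent\emph{Global optimality.}
Write $\bs\xi=p\mb w\in[-p,\infty)^q$ and $\Phi(\bs\xi)=f_{\mb S}(\Del)$. Here $\Del=\sum_j\xi_j\mb c_j\mb c_j\T$, where the columns $\mb c_j$ of $\mb C^{1/2}$ are unit vectors with $\mb c_j\T\mb Z=1$. From $\mb C\succeq\frac23\one\one\T$ we get $\|\mb Z\|^2\le3/2$.

The trace norm of $\Del$ is at most $\|\bs\xi\|_1$, and the Hessian of $\Phi$ at $\mb0$ is $\mb H$. So, with an absolute constant $c$ and for large $n$,
\[
\Phi(\bs\xi)\ge\frac{\|\bs\xi\|_1^2}{18(n+1)q}-c\|\bs\xi\|_1^3>0\qquad\text{if }0<\|\bs\xi\|_1\le q^{-2}.
\]
Next let $\bs\xi\ge0$ and $\sigma=\|\bs\xi\|_1=\tr\Del=\mb Z\T\Del\mb Z$. Then $\log\det(\I+\Del)\ge\log(1+\sigma)\ge\sigma/(1+\sigma/2)$. Concavity of $x/(1+x)$ gives $\mb Z\T\Del(\I+\Del)^{-1}\mb Z\le\sigma/(1+\sigma/\|\mb Z\|^2)$. Hence
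\[
\Phi(\bs\xi)\ge\frac{\sigma}{1+\sigma/2}-\frac{\sigma}{1+2\sigma/3}=\frac{\sigma^2}{(2+\sigma)(3+2\sigma)}\ge\frac{\min\{\sigma^2,1\}}{15}.
\]
Finally, let $\bs\xi\in[-p,\infty)^q$ have $\|\bs\xi\|_1>q^{-2}$. Its positive part satisfies $\|\bs\xi_+\|_1\ge q^{-2}/2$. Passing from $\bs\xi_+$ to $\bs\xi$ subtracts from $\Del$ a positive semidefinite matrix of trace at most $qp$. This does not decrease $\mb Z\T(\I+\Del)^{-1}\mb Z$, and it multiplies the determinant by at least $1-qp$. Thus $\Phi(\bs\xi)\ge q^{-4}/60-2q^{-5}>0$.
\end{proof}

\subsection{Failure with two time samples}

\begin{theorem}[A null direction hidden from all small groups]\label{thm:two}
Let $T\ge2$, $q\ge3$ and $0<\rho<1$. There is a nondegenerate fit with $q-1$ sensors and $\widehat{\bs\gamma}=\one\in\R^q$ at which $\one$ is likelihood-null, although every $k\times k$ principal block of $\Rz$ is at least $\rho(1-k/q)\I$.
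\end{theorem}

\begin{proof}
Choose $\mb G\in\R^{(q-1)\times q}$ with $\mb G\T\mb G=\rho(\I-\one\one\T/q)$. This matrix has the stated blocks and null vector. Put $p=\rho(1-1/q)$, and let $\mb U$ have rows $\sqrt p\,(\cos(2\pi j/q),\sin(2\pi j/q),0,\dots,0)$. Its columns are orthogonal to $\one$, so $\mb U=\mb G\T\mb Z$ for some $\mb Z$, and \eqref{eq:first} holds. With $Q_{jk}=\cos(2\pi(j-k)/q)$,
\[
\rho^{-2}\mb K=\I-\frac2q\Big(1-\frac1q\Big)\mb Q-\frac{\one\one\T}{q^2}.
\]
The matrix $2\mb Q/q$ is an orthogonal projection that annihilates $\one$. The eigenvalues of $\rho^{-2}\mb K$ therefore lie in $\{1/q,\,1-1/q,\,1\}$, and Lemma~\ref{lem:opt} applies.
\end{proof}

\section{Numerical values}

Table~\ref{tab:values} evaluates Theorems~\ref{thm:upper} and~\ref{thm:attain} for the $204$ sensors used in \citep{HH}. The entries come from the formulas; no simulation is involved.

\begin{table}[ht]
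\centering
\begin{tabular}{@{}lrrrrrrr@{}}
\toprule
Time samples $T$ & 1 & 2 & 6 & 7 & 10 & 100 & $\ge204$\\
\midrule
Earlier bound $\min\{MT,M(M+1)/2\}$ & 204 & 408 & 1224 & 1428 & 2040 & 20400 & 20910\\
Exact maximum of $q$ & 204 & 407 & 1209 & 1407 & 1995 & 15450 & 20910\\
Exact maximum of $q-r$ & 0 & 203 & 1005 & 1203 & 1791 & 15246 & 20706\\
\bottomrule
\end{tabular}
\caption{Largest support and likelihood-null dimension of a strict fit for $M=204$ and fixed noise.}
\label{tab:values}
\end{table}

In \citep{HH}, with $T=10$, the dense minimum-norm model has $q=1284$, $r=204$ and $1080$ null directions, whereas $\gamma$-MAP has none. This contrast is not guaranteed by sparse learning. The entire spectrum of that dense model, with all $204$ markers and all $1080$ null directions, is also the spectrum of the unique global $\gamma$-MAP optimum for another lead field and data set of the same size. Seven time samples suffice for this, and six do not.

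For the source-wise bound, suppose that every retained source loses at least $99.5\%$ of its prior variance. With one sample, Theorem~\ref{thm:single} guarantees $\kappa_{\min}\ge0.99$. With two samples, Theorem~\ref{thm:two} for $q=205$ and $\rho=0.9999$ meets the same condition, yet the sum of the source amplitudes keeps all of its prior variance.

\section{Discussion and conclusion}

Strict Type-II optimality places exactly one restriction on the spectrum of the fitted model, namely $q-r\le d_{\max}(r,T)$. Global optimality, large information values and equal fitted variances add none. With several time samples, the absence of a likelihood-null component must therefore be checked on the fit at hand, and source-wise variances cannot perform this check. The full decomposition of \citep{HH} is needed in that regime.

With one sample, optimality does link the spectrum to local quantities. Weak directions are accounted for by weak sources and confusable pairs, up to a factor of order $\sqrt{\log(1/\delta)}$ that cannot be removed. This is a quantitative form of the sparsity theorem of Wipf and Rao, and it requires no incoherence assumption on the lead field.

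The results have limits. The bounds hold for every lead field, but the extremal lead fields are constructed matrices, and a particular head model may obey stronger bounds. The examples in Theorems~\ref{thm:attain} and~\ref{thm:code} are global optima. Those in Corollary~\ref{cor:noise} and Theorems~\ref{thm:single} and~\ref{thm:two} are shown only to be nondegenerate local optima. All statements concern exact optima and the posterior conditional on the fitted variances, so they do not measure uncertainty about which sources were retained.

\begin{thebibliography}{99}\small
\bibitem{BKM} O.~Balkan, K.~Kreutz-Delgado and S.~Makeig. Localization of more sources than sensors via jointly-sparse Bayesian learning. \emph{IEEE Signal Process. Lett.} 21:131--134, 2014.
\bibitem{Ball} K.~Ball. Eigenvalues of Euclidean distance matrices. \emph{J. Approx. Theory} 68:74--82, 1992.
\bibitem{FT} A.~C. Faul and M.~E. Tipping. Analysis of sparse Bayesian learning. \emph{Adv. Neural Inf. Process. Syst.} 14, 2002.
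\bibitem{GS} E.~Gross and S.~Sullivant. The maximum likelihood threshold of a graph. \emph{Bernoulli} 24:386--407, 2018.
\bibitem{HH} I.~Huseynov and S.~Haufe. Exact spectral uncertainty decomposition for linear-Gaussian Bayesian M/EEG inverse problems. arXiv preprint, October 2026.
\bibitem{LNPR} A.~Lew, E.~Nevo, Y.~Peled and O.~E. Raz. Rigidity expander graphs. arXiv preprint, 2023.
\bibitem{Lin} A.~Lin, A.~H. Song, B.~Bilgic and D.~Ba. Covariance-free sparse Bayesian learning. arXiv:2105.10439, 2021.
\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{NW} F.~J. Narcowich and J.~D. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. \emph{J. Approx. Theory} 64:69--94, 1991.
\bibitem{Sch} I.~J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. \emph{Ann. of Math.} 38:787--793, 1937.
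\bibitem{Tipping} M.~E. Tipping. Sparse Bayesian learning and the relevance vector machine. \emph{J. Mach. Learn. Res.} 1:211--244, 2001.
\bibitem{WN} D.~Wipf and S.~Nagarajan. A unified Bayesian framework for MEG/EEG source imaging. \emph{NeuroImage} 44:947--966, 2009.
\bibitem{WRPMR} D.~Wipf, R.~Ram\'irez, J.~Palmer, S.~Makeig and B.~Rao. Analysis of empirical Bayesian methods for neuroelectromagnetic source localization. \emph{Adv. Neural Inf. Process. Syst.} 19, 2007.
\bibitem{WR} D.~P. Wipf and B.~D. Rao. Sparse Bayesian learning for basis selection. \emph{IEEE Trans. Signal Process.} 52:2153--2164, 2004.
\bibitem{XS} F.~Xiao and D.~T.~M. Slock. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.
\bibitem{ZR} Z.~Zhang and B.~D. Rao. Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning. \emph{IEEE J. Sel. Top. Signal Process.} 5:912--926, 2011.
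\end{thebibliography}

\end{document}
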